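# On the distortion between the Wasserstein distance and optimal transport governed by linear control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einav, Jiang and Mészáros showed that the transport cost of a linear control system with $L^p$ control energy is comparable to the $p$-Wasserstein cost. We study how tight this comparison can be for $d$ states, $n$ inputs and $p\in(1,\infty)\setminus\{2\}$. For autonomous systems there is a sharp threshold $\kappa_p=\max_\pm\Gamma(1+q/2)^{\pm1/q}$, where $q=p/(p-1)$. Two inputs, or one if $d$ is even, bring the distortion below any $D>\kappa_p$. For fixed $D\in(1,\kappa_p)$ and large $d$, the least number of inputs is of order $\log d$, and we find its dependence on $D$ up to a factor $\log^3(2+1/(D-1))$. For non-autonomous systems with $n<d$ that satisfy the assumptions of Einav, Jiang and Mészáros, the infimum of the distortion is $1$. It is attained exactly when $d=2$ or $q$ is an even integer.

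## 1. Introduction

For $p>1$, the Wasserstein distance between $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ is given by
$$W_p^p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^p\,d\pi(x,y),$$
where $\Pi(\mu,\nu)$ is the set of couplings. The Benamou–Brenier formula [BB00] identifies it with the least action of a flow from $\mu$ to $\nu$. In control terms, that flow has $d$ inputs, one for each coordinate of the velocity.

With fewer inputs and a linear drift, there is still a Benamou–Brenier formula, and its cost is still comparable to $W_p^p$ [EJM25]. When $p=2$, a change of variables makes this comparison an identity, even with a single input. This paper determines what is lost when $p\ne2$.

### The setting and the main results

Throughout, $p\in(1,\infty)\setminus\{2\}$, $q=p/(p-1)$ and $1\le n\le d$. Consider
$$\gamma'(t)=M(t)\gamma(t)+N(t)\alpha(t),\qquad t\in(0,T),\tag{1.1}$$
with continuous $M:[0,T]\to\mathbb R^{d\times d}$ and $N:[0,T]\to\mathbb R^{d\times n}$. Let $\Phi(s,t)$ be the flow of $\gamma'=M\gamma$ from time $s$ to time $t$. Let $c_p(x,y)$ be the least value of $\int_0^T|\alpha|^p\,dt$ among controls steering $x$ to $y$. The static and dynamic costs are
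$$\mathcal C_p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c_p\,d\pi,\qquad \mathcal D_p(\mu,\nu)=\inf_{(\rho,u)}\int_0^T\!\!\int|u_t|^p\,d\rho_t\,dt.$$
The second infimum runs over narrowly continuous solutions of $\partial_t\rho+\operatorname{div}(\rho(Mx+Nu))=0$ from $\mu$ to $\nu$ whose $p$-th moments are integrable in time.

Einav, Jiang and Mészáros work under the following condition, in which $\beta=\lfloor d/n\rfloor$.

**(A)** On some interval $(t',T)$, $M$ is $C^{\beta-1}$ and $N$ is $C^\beta$, and their derivatives up to these orders have finite limits at $T$. Moreover $\operatorname{rank}(P_0(T_-),\dots,P_\beta(T_-))=d$, where $P_0=N$ and $P_k=P_{k-1}'-MP_{k-1}$.

For constant matrices, (A) says that $\operatorname{rank}(N,MN,\dots,M^\beta N)=d$. Under (A) they prove controllability, the identity $\mathcal C_p=\mathcal D_p$, and the comparison
$$K_1|y-\Phi(0,T)x|^p\le c_p(x,y)\le K_2|y-\Phi(0,T)x|^p\tag{1.2}$$
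for some $K_1,K_2>0$ [EJM25, Theorems 2.3 and 1.2, Corollary 2.9]. Integrating (1.2) gives
$$K_1W_p^p(\Phi(0,T)_\sharp\mu,\nu)\le\mathcal C_p(\mu,\nu)\le K_2W_p^p(\Phi(0,T)_\sharp\mu,\nu).$$
Dirac masses show that the best constants in the two comparisons agree.

Using these best constants, we define the *distortion* of any controllable system by
$$\operatorname{dis}_p(M,N)=(K_2/K_1)^{1/p}.$$
Let $\Delta_p(d,n)$ be its infimum over all $T>0$ and all **constant** controllable pairs. This is non-increasing in $n$, and $\Delta_p(d,d)=1$. Set
$$n_p(d,D)=\min\{n:\Delta_p(d,n)\le D\},\qquad \Gamma_q=\Gamma(1+q/2),\qquad\kappa_p=\max\{\Gamma_q^{1/q},\Gamma_q^{-1/q}\}>1.$$

The first result shows that very few inputs reproduce $W_p$ up to a factor independent of the dimension.

**Theorem 1.1.** *Let $d\ge2$, and let $n=2$, or $n=1$ if $d$ is even. For every $D>\kappa_p$ there is a constant pair satisfying (A), with $T=1$, $M$ skew-symmetric and $e^M=I$, such that*
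$$W_p(\mu,\nu)\le\mathcal D_p(\mu,\nu)^{1/p}\le D\,W_p(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P_p(\mathbb R^d).$$

For all $p>2$ one has $\kappa_p<2/\sqrt\pi<1.13$. Our main result shows that $\kappa_p$ is sharp, and gives the number of inputs needed to improve on it.

**Theorem 1.2.** *There are $c,C>0$, depending only on $p$, such that for $1<D<\kappa_p$ and $d\ge d_0(p,D)$,*
$$\frac{c\,\Lambda(D)}{\log^3\big(2+\frac1{D-1}\big)}\,\log d\ \le\ n_p(d,D)\ \le\ C\,\Lambda(D)\log d,\qquad \Lambda(D)=\frac1{(D-1)\log\big(2+\frac1{\kappa_p-D}\big)}.$$

**Corollary 1.3.** *Let $2\le n=n(d)\le d$ and let $d\to\infty$. Then*

1. *$\Delta_p(d,n)\to\kappa_p$ if and only if $n/\log d\to0$;*
2. *$\Delta_p(d,n)\to1$ if and only if $n/\log d\to\infty$.*

The lower bound covers all constant controllable pairs and all horizons. The examples giving the upper bound satisfy (A). Time dependence removes the threshold, but in general (1.2) still cannot be an identity.

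**Theorem 1.4.** *Let $n<d$. The infimum of $\operatorname{dis}_p(M,N)$ over time-dependent systems satisfying (A) is $1$. It is attained if and only if $d=2$ or $q$ is an even integer.*

*Remark 1.1.* The class of constant pairs is invariant under linear changes of the state variable. Hence $\Delta_p(d,n)$ is also the infimum of the Banach–Mazur distance between the Euclidean ball and the set reachable from $0$ with $\|\alpha\|_{L^p}\le1$.

*Remark 1.2.* We do not close the logarithmic gap as $D\downarrow1$, and we do not estimate $d_0$. For $n=1$ and odd $d$ the lower bound applies, but we do not claim a matching construction.

### Earlier work in connection with these results

For $p=2$ the cost is the quadratic form of the inverse Gramian. This underlies the theory in [HPR11, CGP17] and the interpolation inequalities of [RS26]. Olshevsky [Ols16] showed that clustered eigenvalues make the Gramian of a diagonalisable discrete-time system nearly singular. Such estimates depend on the coordinates, whereas the obstruction in Theorem 1.2 does not.

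For general $p$, small-time estimates of the cost of a fixed system appear in [SY96, GPM26]. In [EJM25], (1.2) comes from the equivalence of norms, supplemented by an explicit upper bound from the $L^2$-optimal control. We know of no earlier bounds on the best distortion available with a given number of inputs.

The constant $\Gamma_q^{1/q}$ is the sharp Khinchin constant for Steinhaus sums [Saw85, KK01, BC02]. Theorem 1.1 combines that inequality with the classical use of lacunary frequencies. For scalar trigonometric polynomials, lower bounds by random phases are also classical; see [Rud60]. The final step of our lower bound near $D=1$ is Alon's rank argument [Alo09].

### The ideas behind the proofs

The dual of the norm that defines $c_p$ is the $L^q$ norm on a space of vector-valued exponential polynomials. The main difficulty is that $M$ is arbitrary: it may have large Jordan blocks, or eigenvalues on many scales.

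We first show that bounded distortion gives resolvent estimates for $M$ on all but boundedly many scales. A determinant argument then limits the clustering of eigenvalues. This produces about $d/n$ modes $e^{\lambda_jt}w_j$, with $w_j\in\mathbb C^n$, that have almost equal damping and separated frequencies. Small non-resonant groups of these modes behave like independent random vectors.

If many $w_j$ are close together, comparing one mode with a Gaussian-like sum forces distortion nearly $\kappa_p$. So the $w_j$ must spread out, which gives $n\gtrsim\log d$. If the distortion is $1+\varepsilon$, second derivatives of the norm yield a matrix close to the identity whose entries are quadratic in the $w_j$. Its rank gives the dependence on $\varepsilon$.

### Organisation of the paper

In §2 we collect the tools, and in §3 we construct the autonomous examples. The spectral analysis is in §4. Theorem 1.2 and Corollary 1.3 are proved in §5, and Theorem 1.4 in §6. Two technical proofs are in the Appendix.

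Until §6, the letters $c,C$ denote positive constants that depend only on $p$. We write $r=q/2$ and $\kappa=\kappa_p$.

## 2. The cost function and Steinhaus sums

**Lemma 2.1.** *For a controllable system, put $f_\xi(t)=N(t)^\top\Phi(t,T)^\top\xi$. Then*
$$\operatorname{dis}_p(M,N)=\frac{\max_{|\xi|=1}\|f_\xi\|_{L^q(0,T)}}{\min_{|\xi|=1}\|f_\xi\|_{L^q(0,T)}}.$$

*Proof.* The map $E\alpha=\int_0^T\Phi(t,T)N(t)\alpha(t)\,dt$ sends $L^p$ onto $\mathbb R^d$, and $c_p(x,y)^{1/p}$ is the quotient norm of $y-\Phi(0,T)x$. Since $E^*\xi=f_\xi$, the dual norm is $\|f_\xi\|_{L^q}$. Thus $K_1^{-1/p}$ and $K_2^{-1/p}$ are the maximum and the minimum above. ∎

The same duality shows that a system is controllable exactly when that minimum is positive. For constant pairs we substitute $t\mapsto T(1-t)$ and absorb $T$ into $M$. We may therefore use
$$f_\xi(t)=N^\top e^{tM^\top}\xi,\qquad\|f\|:=\|f\|_{L^q(0,1)}.\tag{2.1}$$

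Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent and uniform on the unit circle. For a random vector write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$, and for $x>0$ write $[x]=\max\{x,1/x\}$. We use the following sharp inequality.

**Theorem 2.2** ([KK01]; see also [Saw85, BC02]). *If $q\ge1$ and $a\in\mathbb C^l$ is a unit vector, then $\|\sum a_j\zeta_j\|_q$ lies between $1$ and $\Gamma_q^{1/q}$.*

We need a vector version that records the angles between the coefficients.

**Lemma 2.3.** *Let $w_1,\dots,w_l\in\mathbb C^k$ be unit vectors with $|\langle w_i,w_j\rangle|^2\le\tau\le1$ for $i\ne j$. Let $V=\sum a_j\zeta_jw_j$ with $|a|=1$. Then $\|V\|_q$ lies between $1$ and $\Gamma_q^{1/q}$, and*
$$[\|V\|_q]\le D(\tau):=\min\{1+C_0\tau,\ \kappa-c_0(1-\tau)\},$$
*where $C_0\ge\kappa$ and $c_0\in(0,1]$ depend only on $p$.*

*Proof.* Put $u=1-\sum|a_j|^4$ and
$$U=|V|^2-1=\sum_{i<j}2\operatorname{Re}\big(a_i\bar a_j\zeta_i\bar\zeta_j\langle w_i,w_j\rangle\big).$$
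Multiply the $\zeta_j$ by independent random signs and condition on the $\zeta_j$. Bonami's inequality for a quadratic Rademacher chaos, $\|\cdot\|_s\le(s-1)\|\cdot\|_2$ for $s\ge2$ [Bon70], gives $\|U\|_s\le(s-1)\sqrt{2\tau u}$. We have $\mathbb EU=0$, and $|(1+x)^r-1-rx|\le C(x^2+|x|^{\max\{r,2\}})$ for $x\ge-1$. Hence
$$\big|\mathbb E|V|^q-1\big|\le C\tau u.\tag{2.2}$$

Next let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\sum|a_j|^2w_jw_j^*$, padded with zeros. They sum to $1$, and $\operatorname{tr}\Sigma^2\le1-(1-\tau)u$. So $\lambda_1\le1-y$, where $y=(1-\tau)u/2\le1/2$. Thus $(\lambda_i)$ is majorised by $(1-y,y,0,\dots)$.

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E|\langle v,g\rangle|^q=\Gamma_q|v|^q$. Let $\mathcal E_i$ be independent exponential variables of mean one, and put $\psi(y)=\mathbb E((1-y)\mathcal E_1+y\mathcal E_2)^r$. For $q>2$,
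$$1\le\mathbb E|V|^q\le\mathbb E\Big(\sum_j|a_j|^2|\langle w_j,g\rangle|^2\Big)^r=\mathbb E\Big(\sum_i\lambda_i\mathcal E_i\Big)^r\le\psi(y)\le(1-2y)\psi(0)+2y\psi(\tfrac12).$$
The first inequality is Jensen's, and the second is Theorem 2.2 for fixed $g$. The last two follow from symmetry and convexity. For $q<2$ all four are reversed.

Now $\psi(0)=\Gamma_q$, and $\psi(\frac12)\ne\psi(0)$ by strict convexity or concavity. Therefore $\mathbb E|V|^q$ lies between $1$ and $\Gamma_q$, at distance at least $c(1-\tau)u$ from $\Gamma_q$. When $u$ is below a small constant, (2.2) shows that this distance is at least $|\Gamma_q-1|/2$. So it is always at least $c(1-\tau)$. Together with (2.2), this gives the claim on taking $q$-th roots. ∎

Taking $\tau=1$, we obtain for arbitrary complex vectors
$$\Big\|\sum\zeta_jv_j\Big\|_q\le\kappa\Big(\sum|v_j|^2\Big)^{1/2}.\tag{2.3}$$

The next lemma converts time averages into expectations. Its proof is in the Appendix.

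**Lemma 2.4.** *For $m\in\mathbb N$ and $\eta>0$ there is an integer $K=K(p,m,\eta)$ with the following property. Let $a\le0$, $b=1-a$ and $l\le m$. Suppose that $\omega\in\mathbb R^l$ satisfies*
$$|k\cdot\omega|\ge Kb\qquad\text{for all }k\in\mathbb Z^l\text{ with }0<\max|k_j|\le K.\tag{2.4}$$
*Then, for every $n$ and all $v_j\in\mathbb C^n$ with $\sum|v_j|^2\le1$,*
$$\left|\frac{\|e^{at}\sum\operatorname{Re}(e^{i\omega_jt}v_j)\|}{\|e^{at}\|}-\Big\|\sum\operatorname{Re}(\zeta_jv_j)\Big\|_q\right|\le\eta.$$

## 3. Autonomous systems with small distortion

**Lemma 3.1.** *Let $2k\le d$. Suppose that $\mathbb C^k$ contains $l=\lceil d/2\rceil$ unit vectors with $|\langle w_i,w_j\rangle|^2\le\tau\le1$ for $i\neq j$. Then for every $D>D(\tau)$ there is a constant pair satisfying (A), with $2k$ inputs, $T=1$, $M$ skew-symmetric, $e^M=I$, and distortion less than $D$.*

*Proof.* Suppose first that $d$ is even. Identify $\mathbb R^d$ with $\mathbb C^l$ and $\mathbb R^{2k}$ with $\mathbb C^k$. The frequencies $\omega_j=2\pi K(2K+1)^j$ satisfy (2.4) with $b=1$. Define
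$$M^\top\xi=(i\omega_j\xi_j)_j,\qquad N^\top\xi=\sum\xi_jw_j,\qquad\text{so that}\quad f_\xi(t)=\sum\xi_je^{i\omega_jt}w_j.$$
As a real vector, $e^{i\omega t}w$ equals $\operatorname{Re}(e^{i\omega t}(w,-iw))$. So Lemma 2.4 gives $\|f_\xi\|\to\|\sum\xi_j\zeta_jw_j\|_q$ as $K\to\infty$, uniformly for $|\xi|=1$. By Lemma 2.3 these limits all lie on one side of $1$, within a factor $D(\tau)$ of it. For large $K$ the system is therefore controllable, with distortion less than $D$.

If $d$ is odd, replace $\omega_j$ by $\omega_j-\omega_1$, which does not change $|f_\xi(t)|$. Then restrict to the invariant subspace $\{\xi_1\in\mathbb R\}$.

In both cases $M$ has simple eigenvalues, and hence a cyclic vector $v$. Since $n(\beta+1)\ge d$, the matrix $N=(v,M^{\beta+1}v,\dots,M^{(n-1)(\beta+1)}v)$ satisfies (A). So the matrices $N$ that fail (A) form a proper algebraic subset, and an arbitrarily small change of our $N$ ensures (A). The distortion is continuous in $N$ by Lemma 2.1. ∎

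*Proof of Theorem 1.1.* For $n=2$, use Lemma 3.1 with $k=1$, $w_j=1$ and $D(1)=\kappa$. For $n=1$ and even $d$, use the same $M$ with $N^\top\xi=\operatorname{Re}\sum\xi_j$. By rotation invariance, the limit of $\|f_\xi\|$ is now $\|\operatorname{Re}\zeta\|_q\|\sum\xi_j\zeta_j\|_q$. Theorem 2.2 gives distortion less than $D$ for large $K$, and for $n=1$ controllability implies (A).

Scale $N$ so that $K_1=1$. The result follows from $\Phi(0,1)=I$ and $\mathcal C_p=\mathcal D_p$. ∎

**Lemma 3.2.** *If $1<D<\kappa$ and $d\ge d_0(p,D)$, then $n_p(d,D)\le C\Lambda(D)\log d$.*

*Proof.* Let $0<\tau<1$. For $w$ uniform on the unit sphere of $\mathbb C^k$ and a fixed unit vector $e$, we have $\mathbb P(|\langle w,e\rangle|^2>\tau)=(1-\tau)^{k-1}$. The vectors required in Lemma 3.1 can thus be chosen one at a time when
$$k=1+\Big\lceil\frac{\log d}{\log(1/(1-\tau))}\Big\rceil.$$
If $\kappa-D\ge c_0^2/4$, take $\tau=(D-1)/C_0$ and use $\log\frac1{1-\tau}\ge\tau$. Otherwise take $1-\tau=(\kappa-D)/c_0\le\frac12\sqrt{\kappa-D}$, so that $\log\frac1{1-\tau}\ge\frac12\log(2+\frac1{\kappa-D})$. In both cases $D(\tau)\le D$, and $2k\le\min\{d,C\Lambda(D)\log d\}$ for large $d$. ∎

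## 4. The spectrum of a system with bounded distortion

In this section $(M,N)$ is a constant controllable pair with distortion at most $D\le\kappa$. Scale $N$ so that
$$|\xi|\le\|f_\xi\|\le D|\xi|\qquad(\xi\in\mathbb R^d).\tag{4.1}$$
Let $\mathcal X=\{f_\xi:\xi\in\mathbb C^d\}$. Separating real and imaginary parts gives
$$|\xi|/\sqrt2\le\|f_\xi\|\le\sqrt2\,\kappa|\xi|\qquad(\xi\in\mathbb C^d).\tag{4.2}$$
Differentiation acts on $\mathcal X$ as $M^\top$. Time reversal replaces $(M,N)$ by $(-M,e^MN)$ and preserves $\|f_\xi\|$. We may therefore assume that at least $d/2$ eigenvalues of $M$ have non-positive real part. Eigenvalues are always counted with algebraic multiplicity.

### 4.1. The damping scales

Fix an integer $m_p$ with $m_p^{|1/2-1/q|}>4\kappa$, and put $\theta=1/(8m_p)$. Call $a\ge1$ *active* if there are $z\in\mathbb C$ and $f\in\mathcal X$ with
$$\operatorname{Re}z=-a,\qquad\|f\|=1,\qquad\|f'-zf\|\le\theta a.$$
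In particular, an eigenvalue with real part $-a\le-1$ makes $a$ active. The next lemma adapts the observation that widely separated decay rates span a copy of $\ell^q$ (cf. [GM66]).

**Lemma 4.1.** *There is $R=R(p)>1$ such that no active numbers $a_1,\dots,a_{m_p}$ satisfy $a_{i+1}\ge Ra_i$ for all $i$.*

*Proof.* Let $f,z$ witness that $a$ is active. Duhamel's formula and Young's inequality give $\|f-e^{zt}f(0)\|\le\theta$, and so $\|e^{zt}f(0)\|\le2$. The proportion of $\int_0^1e^{-qat}dt$ lying outside $I_a=(R^{-1/2}/a,R^{1/2}/a)$ is at most
$$\frac{qR^{-1/2}+e^{-q\sqrt R}}{1-e^{-q}}.$$
Choose $R$ so that this is at most $(\theta/2)^q$. Then $f$ is within $2\theta=1/(4m_p)$ of a function supported in $I_a$.

Suppose that a sequence as in the statement exists, with witnesses $f_i$. The intervals $I_{a_i}$ are disjoint, so for all choices of signs
$$\tfrac12m_p^{1/q}\le\Big\|\sum\pm f_i\Big\|\le2m_p^{1/q}.$$
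By (4.2) and the parallelogram identity, the quadratic mean of these norms lies between $\sqrt{m_p}/(2\kappa)$ and $2\kappa\sqrt{m_p}$. This contradicts the choice of $m_p$. ∎

Put $R_1=R^{m_p}$. Every interval $[s,R_1s]$ with $s\ge1$ then contains an inactive number.

### 4.2. Counting the eigenvalues

**Lemma 4.2.** *Let $a_0\le0$, $b=1-a_0$ and $\omega\in\mathbb R$. The disc $|\lambda-(a_0+i\omega)|\le b/4$ contains at most $Cn$ eigenvalues of $M$.*

*Proof.* Let $\mathcal Y\subset\mathcal X$ be the sum of the corresponding generalised eigenspaces, and let $k=\dim\mathcal Y$. Let $A$ be differentiation on $\mathcal Y$. We first find $z_0$ such that, with $S=b^2(A-z_0)^{-2}$,
$$|z_0-i\omega|\le Cb,\qquad\|(A-z_0)^{-1}\|\le C/b,\qquad\|Sf\|_{L^q(t,1)}\le Ce^{-cbt}\|f\|\quad(0\le t\le1).\tag{4.3}$$

If $b\le4R_1$, choose an inactive $a\in[1,R_1]$ and take $z_0=-a+i\omega$. Then $\|(A-z_0)^{-1}\|\le1/\theta$, and (4.3) follows because $b$ is bounded.

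If $b>4R_1$, choose an inactive $a\in[b/(4R_1),b/4]$ and take $z_0=i\omega$. The spectrum of $A$ lies in $\{\operatorname{Re}z\le1-3b/4\}$, strictly to the left of the line $\operatorname{Re}z=-a$. On that line $\|(z-A)^{-1}\|\le1/(\theta a)$. By the maximum principle, the same bound holds to its right, and in particular at $z_0$. For $t\ge0$, Cauchy's formula gives
$$e^{tA}(A-z_0)^{-2}=\frac1{2\pi i}\int_{-a-i\infty}^{-a+i\infty}\frac{e^{tz}}{(z-z_0)^2}(z-A)^{-1}\,dz.$$
The right side has norm at most $e^{-at}/(2\theta a^2)$. Since $e^{tA}g=g(\cdot+t)$, we have $\|g\|_{L^q(t,1)}\le\|e^{tA}g\|$. This proves (4.3).

For $g=Sf$, (4.3) gives $\|g\|\le C\|f\|$ and $\|g'-i\omega g\|\le Cb\|f\|$. Let $L\in\mathbb N$, and require $g$ to vanish at those points $j/(Lb)$, $0\le j<L^2$, that lie in $[0,1]$. This imposes at most $nL^2$ linear conditions on $f$. Apply Poincaré's inequality to $e^{-i\omega t}g$ on each cell of this grid, and use (4.3) beyond $L/b$. We obtain
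$$\|Sf\|\le C(L^{-1}+e^{-cL})\|f\|\le CL^{-1}\|f\|.$$

Give $\mathcal Y$ the Hilbert norm $|\xi|$. By (4.2), all singular values of $S$ are at most $C$, and all but $nL^2$ of them are at most $C/L$. On the other hand, its eigenvalues have modulus $b^2/|\lambda-z_0|^2\ge c_1$ for some $c_1=c_1(p)>0$. Choose $L=L(p)$ with $C/L\le c_1/2$. If $k\ge nL^2$, then
$$c_1^k\le|\det S|\le C^{nL^2}(c_1/2)^{k-nL^2}.$$
Hence $2^k\le(2C/c_1)^{nL^2}$, and so $k\le Cn$. ∎

### 4.3. Reduction to independent random vectors

**Theorem 4.3.** *For $m\in\mathbb N$ and $0<\eta\le1/4$ there is $C_*=C_*(p,m,\eta)$ with the following property. One can find $J\ge d/(C_*n)$ unit vectors $w_j\in\mathbb C^n$, numbers $h_j>0$, and a family of subsets of $\{1,\dots,J\}$, called free sets, such that:*

1. *The empty set is free. If $S$ is free and $|S|<m$, then for all but at most $C_*$ indices $j$ we have $j\notin S$ and $S\cup\{j\}$ is free.*
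2. *Put $X_j=\operatorname{Re}(\zeta_jw_j)$. If $S$ is free and $s\in\mathbb R^S$, then*
$$\Big(\sum_Sh_js_j^2\Big)^{1/2}-\eta|s|\le\Big\|\sum_Ss_jX_j\Big\|_q\le D\Big(\sum_Sh_js_j^2\Big)^{1/2}+\eta|s|.\tag{4.4}$$

*Proof.* Let $\eta_1\in(0,1/8]$, to be chosen below. By Lemma 4.1, the numbers $1-\operatorname{Re}\lambda$, for eigenvalues with $\operatorname{Re}\lambda\le0$, are covered by $m_p$ intervals $[s,2Rs]$ with $s\ge1$. Divide each into pieces of length at most $\eta_1s$. This gives $a\le0$ such that, with $b=1-a$, at least $c\eta_1d$ eigenvalues satisfy
$$|\operatorname{Re}\lambda-a|\le\eta_1b.$$

Among these, choose a maximal family $\lambda_1,\dots,\lambda_J$ whose imaginary parts $\omega_j$ are at least $b/8$ apart. Each of the eigenvalues above lies within $b/4$ of some $a+i\omega_j$. Lemma 4.2 therefore gives $J\ge c\eta_1d/n$. Choose eigenvectors $\xi_j$ of $M^\top$, normalised so that $f_{\xi_j}=e^{\lambda_jt}w_j$ with $|w_j|=1$. Put $h_j=|\xi_j|^2/(2\|e^{at}\|^2)$.

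Let $K=K(p,m,\eta/2)$ be as in Lemma 2.4. Call $S$ free if $|S|\le m$ and $(\omega_j)_{j\in S}$ satisfies (2.4). Suppose that $S$ is free, $|S|<m$, and $S\cup\{j\}$ is not free. Then $\omega_j$ is within $Kb$ of one of at most $(2K+1)^m$ points determined by $S$. Each such point accounts for at most $16K+1$ indices. This proves (1).

For (2), we may assume that $|s|=1$. On $[0,1]$ we have
$$|e^{t\operatorname{Re}\lambda_j}-e^{at}|\le e\,\eta_1bt\,e^{-7bt/8},\qquad\text{while}\qquad\|e^{at}\|^q\ge e^{-q}/b.$$
Hence $\|e^{t\operatorname{Re}\lambda_j}-e^{at}\|\le C\eta_1\|e^{at}\|$. For unimodular numbers $z_j$, put $\xi=\sum_Ss_j\operatorname{Re}(z_j\xi_j)$. Lemma 2.4 and rotation invariance give
$$\left|\frac{\|f_\xi\|}{\|e^{at}\|}-\Big\|\sum_Ss_jX_j\Big\|_q\right|\le C\sqrt m\,\eta_1+\frac\eta2\le\eta,$$
once $\eta_1=\eta_1(p,m,\eta)$ is small enough. The mean of $|\xi|^2/\|e^{at}\|^2$ over independent uniform $z_j$ is $\sum_Sh_js_j^2$. So (4.1) implies (4.4). ∎

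Since $|X_j|\le1$ and $\mathbb E|X_j|^2=1/2$, we have $1/2\le\|X_j\|_q\le1$. By (4.4), every index in a free set satisfies
$$1/(4\kappa)\le\sqrt{h_j}\le2.\tag{4.5}$$

## 5. Lower bounds on the number of inputs

### 5.1. Distortion below $\kappa_p$

**Lemma 5.1.** *Let $1<D_1<\kappa$ and $\sigma=(\kappa-D_1)/(16\kappa^3)$. There is $m_1=m_1(p,D_1)$ with the following property. If $D\le D_1$, $m\ge m_1$ and $\eta\le\sigma$ in Theorem 4.3, then every subset of $\mathbb C^n$ of diameter at most $\sigma$ contains $w_j$ for at most $C_*$ indices $j$.*

*Proof.* By the central limit theorem and uniform integrability, we can choose $m_1$ so that $y=\|m_1^{-1/2}\sum_{j\le m_1}\zeta_j\|_q$ satisfies $[y]>(D_1+\kappa)/2$.

Suppose that the conclusion fails. Then property (1) gives a free set $S$ of size $m_1$ and a unit vector $w$ with $|w_j-w|\le\sigma$ for $j\in S$. Put $x=\|\operatorname{Re}(\zeta w)\|_q\in[\frac12,1]$. By (2.3) and rotation invariance, for $|s|=1$,
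$$\left|\Big\|\sum_Ss_jX_j\Big\|_q-x\Big\|\sum_Ss_j\zeta_j\Big\|_q\right|\le\kappa\sigma.$$
Let $\sigma'=(\kappa+1)\sigma$, and let $\bar h$ be the mean of the $h_j$ over $S$. Apply (4.4) to the coordinate vectors and to the constant unit vector:
$$\frac{x-\sigma'}D\le\sqrt{h_j}\le x+\sigma',\qquad\frac{xy-\sigma'}D\le\sqrt{\bar h}\le xy+\sigma'.$$
The first pair of bounds also holds for $\sqrt{\bar h}$. Hence $xy-\sigma'\le D(x+\sigma')$ and $x-\sigma'\le D(xy+\sigma')$. Since $y\ge1/\kappa$, it follows that
$$[y]\le D+2\kappa(\kappa+1)\sigma'\le D_1+8\kappa^3\sigma=(D_1+\kappa)/2,$$
a contradiction. ∎

**Corollary 5.2.** *Let $1<D_1<\kappa$ and $d\ge d_0(p,D_1)$. Every constant controllable pair with distortion at most $D_1$ has*
$$n\ge\frac{c\log d}{\log\big(2+\frac1{\kappa-D_1}\big)}.$$

*Proof.* Take $m=m_1$ and $\eta=\sigma$. The unit sphere of $\mathbb C^n$ is covered by $(5/\sigma)^{2n}$ balls of radius $\sigma/2$. Therefore
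$$d\le C_*nJ\le C_*^2n(5/\sigma)^{2n}\le C_*^2(10/\sigma)^{2n}.$$
For $d\ge C_*^4$ this gives $n\ge\log d/(4\log(10/\sigma))$. ∎

### 5.2. Distortion close to one

We use the following elementary estimate, proved in the Appendix.

**Lemma 5.3.** *Let $F$ be holomorphic near the closed unit disc, with $|F|\le1$ on that disc. If $0<\varepsilon\le1/4$ and $|F|\le\varepsilon$ on $[-1,1]$, then $|F''(0)|\le C\varepsilon\log^2(1/\varepsilon)$.*

**Theorem 5.4.** *There is $\varepsilon_p>0$ such that, for $0<\varepsilon\le\varepsilon_p$ and $d\ge d_0(p,\varepsilon)$, every constant controllable pair with distortion at most $1+\varepsilon$ has*
$$n\ge\frac{c\log d}{\varepsilon\log^3(1/\varepsilon)}.$$

*Proof.* Let $\sigma$ and $m_1$ correspond to $D_1=(1+\kappa)/2$ in Lemma 5.1. They depend only on $p$, and we take $\varepsilon_p\le\sigma$. Put $L=\lceil1/\varepsilon\rceil$. Apply Theorem 4.3 with $D=1+\varepsilon$, $\eta=\varepsilon$ and $m=\max\{m_1,L+2\}$. We may assume that $n\le\sqrt d$, so that $J\ge\sqrt d/C_*$.

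*Step 1: a random vector that stays away from any given point.* We construct a free set $S_0$ of size $L$ such that $Z=L^{-1/2}\sum_{S_0}X_j$ satisfies
$$\mathbb P(|x+Z|<\sigma/32)\le32\varepsilon\qquad\text{for every }x\in\mathbb R^n.\tag{5.1}$$

We choose the indices successively and relabel them $1,\dots,L$. Let $E_{l-1}\subset\mathbb R^n$ be spanned by the real and imaginary parts of $w_1,\dots,w_{l-1}$. The unit vectors within $\sigma/4$ of $E_{l-1}+iE_{l-1}$ are covered by $(9/\sigma)^{4L}$ sets of diameter $\sigma$. By Lemma 5.1 they account for at most $C_*(9/\sigma)^{4L}$ indices. For large $d$ we can thus choose $w_l$ outside this neighbourhood while keeping the set free.

One of $\operatorname{Re}w_l$ and $\operatorname{Im}w_l$ has a component of length at least $\sigma/8$ orthogonal to $E_{l-1}$. Let $e_l\in E_l$ be its direction. The $e_l$ are orthonormal, and $|w_l\cdot e_l|\ge\sigma/8$.

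We have $(x+Z)\cdot e_l=L^{-1/2}X_l\cdot e_l+U_l$, where $U_l$ depends only on $\zeta_{l+1},\dots,\zeta_L$. With $\operatorname{sgn}0=1$, consider the event
$$\operatorname{sgn}(U_l)\,X_l\cdot e_l\ge\tfrac12|w_l\cdot e_l|.$$
Its conditional probability given $\zeta_{l+1},\dots,\zeta_L$ is exactly $1/3$, so these $L$ events are independent. On the $l$-th event, $|(x+Z)\cdot e_l|\ge\sigma/(16\sqrt L)$. By Chebyshev's inequality, at least $L/4$ of the events occur, except with probability at most $32/L$. This proves (5.1).

*Step 2: comparing two analytic functions.* Let $\mathcal J$ be a maximal set of indices outside $S_0$ such that $S_0\cup\{j,k\}$ is free for all $j,k\in\mathcal J$. Property (1) gives $J\le C_*(|\mathcal J|+1)$. So $P:=|\mathcal J|\ge d^{1/3}$ for large $d$.

For $j\in\mathcal J$ put
$$Y_j=Z+X_j,\qquad\Omega_j=\{|Y_j|\ge\sigma/32\},\qquad H_j=h_j+\frac1L\sum_{l\in S_0}h_l.$$
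Let $(X_k')$ be an independent copy of $(X_k)$. For $j,k\in\mathcal J$ define
$$F_{jk}(s)=\mathbb E\Big[\mathbf 1_{\Omega_j}\big(|Y_j|^2+2sY_j\cdot X_k'+s^2|X_k'|^2\big)^r\Big]$$
and
$$G_{jk}(s)=(H_j+s^2h_k)^r\quad(k\ne j),\qquad G_{jj}(s)=\mathbb E\big(H_j+h_j(2s\operatorname{Re}\zeta+s^2)\big)^r.$$

For complex $|s|\le\sigma/100$, we have $|2sY_j\cdot X_k'+s^2|X_k'|^2|\le\frac34|Y_j|^2$ on $\Omega_j$. Together with (2.3) and (4.5), this shows that all these functions are holomorphic and bounded by $C$ near a disc $|s|\le s_0$. Here $0<s_0<\sigma/100$ depends only on $p$.

Let $s$ be real with $|s|\le s_0$. Outside $\Omega_j$ we have $|Y_j+sX_k'|\le1$. So (5.1), applied conditionally on $X_j$, gives
$$\big|F_{jk}(s)-\mathbb E|Y_j+sX_k'|^q\big|\le32\varepsilon.$$
If $k\ne j$, then (4.4) for $S_0\cup\{j,k\}$ gives
$$\big|\mathbb E|Y_j+sX_k'|^q-G_{jk}(s)\big|\le C\varepsilon.$$
This also holds for $k=j$. Indeed, $X_j+sX_j'$ has the same law as $|1+s\zeta|X_j$, and we apply (4.4) to $S_0\cup\{j\}$ conditionally on $\zeta$. After rescaling, Lemma 5.3 yields
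$$|F_{jk}''(0)-G_{jk}''(0)|\le C\varepsilon\log^2(1/\varepsilon).\tag{5.2}$$

*Step 3: a family of quadratic forms.* Write $w_k=u_k+iv_k$ with $u_k,v_k\in\mathbb R^n$. Expanding in $s$ gives
$$\tfrac12F_{jk}''(0)=\tfrac12(u_k\cdot B_ju_k+v_k\cdot B_jv_k),$$
where
$$B_j=\mathbb E\Big[\mathbf 1_{\Omega_j}\big(r|Y_j|^{q-2}I+2r(r-1)|Y_j|^{q-4}Y_jY_j^\top\big)\Big].$$
Similarly,
$$\tfrac12G_{jk}''(0)=rH_j^{r-1}h_k+\mathbf 1_{\{j=k\}}\,r(r-1)H_j^{r-2}h_j^2.$$
Define quadratic forms and points in $\mathbb R^{2n+1}$ by
$$Q_j(u,v,y)=\tfrac12(u\cdot B_ju+v\cdot B_jv)-rH_j^{r-1}y^2,\qquad z_k=(u_k,v_k,\sqrt{h_k}).$$
Since $r\ne1$, (4.5) and (5.2) show that $|Q_j(z_j)|\ge c$ if $\varepsilon_p$ is small. They also give
$$\left|\frac{Q_j(z_k)}{Q_j(z_j)}\right|\le\delta:=C\varepsilon\log^2(1/\varepsilon)\qquad(k\ne j).$$
We may assume that $\varepsilon\le\delta\le1/8$.

*Step 4: the rank argument of [Alo09].* Let $\ell=\lfloor\log P/(2\log(1/\delta))\rfloor$, which is at least $1$ for large $d$. Consider the $P\times P$ matrix
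$$\mathcal A_{jk}=\big(Q_j(z_k)/Q_j(z_j)\big)^\ell.$$
Its rows are evaluations of forms of degree $2\ell$ in $2n+1$ variables. Hence
$$\operatorname{rank}\mathcal A\le\binom{2n+2\ell}{2\ell}\le\big(e(1+n/\ell)\big)^{2\ell}.$$
Since $P\delta^{2\ell}\ge1$, we also have
$$\operatorname{rank}\mathcal A\ge\frac{(\operatorname{tr}\mathcal A)^2}{\sum\mathcal A_{jk}^2}\ge\frac{P^2}{P+P^2\delta^{2\ell}}\ge\tfrac12\delta^{-2\ell}.$$
Thus $1/\delta\le4(1+n/\ell)$, and so
$$n\ge\frac\ell{8\delta}\ge\frac{\log P}{32\,\delta\log(1/\delta)}\ge\frac{c\log d}{\varepsilon\log^3(1/\varepsilon)}.\qquad∎$$

*Proof of Theorem 1.2.* The upper bound is Lemma 3.2. If $\Delta_p(d,n)\le D$, then some pair with $n$ inputs has distortion at most $D_1=D+\frac12\min\{D-1,\kappa-D\}$. When $D-1\ge\varepsilon_p/2$, the lower bound follows from Corollary 5.2. Otherwise it follows from Theorem 5.4 with $\varepsilon=2(D-1)$. ∎

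*Proof of Corollary 1.3.* By Theorem 1.1 and monotonicity, $1\le\Delta_p(d,n)\le\kappa$. Also, $\Delta_p(d,n)\le D$ exactly when $n\ge n_p(d,D)$. Both coefficients of $\log d$ in Theorem 1.2 are positive and finite on $(1,\kappa)$. Both tend to $\infty$ as $D\downarrow1$ and to $0$ as $D\uparrow\kappa$. The two equivalences follow. ∎

## 6. Non-autonomous systems

We use the uniqueness theorem for the cosine transform (see [Ney84]). It states that if $q\ge1$ is not an even integer, then a finite even measure $\varsigma$ on $S^{d-1}$ is determined by the function $\xi\mapsto\int|x\cdot\xi|^q\,d\varsigma(x)$.

*Proof of Theorem 1.4.* *Step 1: the infimum.* Take $T=1$ and $M=0$. Since $n(\beta+1)\ge d$, there is a smooth $N_0$, vanishing on $[0,\frac12]$, with $\operatorname{rank}(N_0(1),\dots,N_0^{(\beta)}(1))=d$. Given finitely many $v_i\in\mathbb R^d$, choose smooth functions $\chi_i$ with disjoint supports in $(0,\frac12)$ and $\int|\chi_i|^q=1$. For $\eta>0$, the matrix
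$$N=\Big(\sum\chi_iv_i,0,\dots,0\Big)+\eta N_0$$
satisfies (A), and
$$\|f_\xi\|^q=\sum|v_i\cdot\xi|^q+\eta^q\int_0^1|N_0^\top\xi|^q\,dt.\tag{6.1}$$
The function $|\xi|^q$ is a positive multiple of $\int_{S^{d-1}}|x\cdot\xi|^q\,dx$. Taking Riemann sums and letting $\eta\to0$ shows that the infimum is $1$.

*Step 2: the cases of attainment.* If $d=2$, take $T=1$, $N=e_1$, and let $e^{tM}$ be rotation by $2\pi t$. Then $\|f_\xi\|$ depends only on $|\xi|$.

If $q$ is even, we use the classical argument for Hilbert's identities (see [Rez92]). Among forms of degree $q$, the form $|\xi|^q$ is interior to the convex cone of finite sums $\sum(v_i\cdot\xi)^q$. Otherwise, some non-zero linear functional would be non-negative on the cone and non-positive at $|\xi|^q$. By the integral formula above it would vanish on all $q$-th powers of linear forms, and these span the space.

The last term of (6.1) is a form of degree $q$. For small $\eta$ we can therefore choose the $v_i$ so that (6.1) equals $|\xi|^q$.

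*Step 3: non-attainment.* Let $d\ge3$, let $q$ not be even, and suppose that a system satisfying (A) has distortion $1$. Constants may now depend on the system. Put $B(t)=\Phi(t,T)N(t)$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Define an even measure on $S^{d-1}$ by
$$\int\phi\,d\varsigma=\int_0^T\mathbb E\Big[|B(t)g|^q\,\phi\Big(\frac{B(t)g}{|B(t)g|}\Big)\Big]dt,$$
where the integrand is zero if $B(t)g=0$. Its cosine transform is a multiple of $\|f_\xi\|_{L^q}^q$, and hence of $|\xi|^q$. So $\varsigma$ is a multiple of surface measure.

By (A), $B$ is $C^1$ and not identically zero on $(t',T)$. Choose $t_0$ in this interval where its rank $k$ is largest. Then $1\le k\le d-1$, and the rank is constant near $t_0$. Let $x_0$ be a unit vector in the range of $B(t_0)$.

The vector $B(t_0)g$ is a non-degenerate Gaussian on that range. So for small $\eta$, with probability at least $c\eta^{k-1}$, it lies within $\eta$ of the segment $[x_0,2x_0]$ and $|g|\le C$. For such $g$ and $|t-t_0|\le\eta$, we have $|B(t)g|\ge1/2$, and the direction $x=B(t)g/|B(t)g|$ satisfies $|x-x_0|\le C\eta$. The set $U_\eta$ of these directions therefore has
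$$\varsigma(U_\eta)\ge c\eta^k.$$
Its surface measure is $O(\eta^{d-1})$, which is a contradiction if $k\le d-2$.

If $k=d-1$, let $e(t)$ be a $C^1$ unit normal to the range of $B(t)$ near $t_0$. Since $d\ge3$, we can choose $x_0$ orthogonal to both $e(t_0)$ and $e'(t_0)$. Then, uniformly for $x\in U_\eta$,
$$x\cdot e(t_0)=-x\cdot(e(t)-e(t_0))=-(t-t_0)(x-x_0)\cdot e'(t_0)+o(\eta)=o(\eta).$$
Thus $U_\eta$ has surface measure $o(\eta^{d-1})$, which is again a contradiction. ∎

## Appendix A. Additional proofs

*Proof of Lemma 2.4.* The function $\phi(\vartheta)=|\sum\operatorname{Re}(e^{i\vartheta_j}v_j)|^q$ on the $l$-torus is bounded and Lipschitz, with constants depending only on $p$ and $m$. So a Fejér mean of some order $K_0(p,m,\eta)$ approximates it uniformly within $\eta^q/2$. This mean has the same average as $\phi$. It has at most $(2K_0+1)^m$ non-zero coefficients, each bounded by $\sup\phi$.

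The probability density $\psi(t)=e^{qat}/\|e^{at}\|^q$ on $[0,1]$ is non-increasing, and $\psi(0)\le e^qb$. If $K\ge K_0$, integration by parts and (2.4) give
$$\Big|\int_0^1e^{itk\cdot\omega}\psi(t)\,dt\Big|\le\frac{2\psi(0)}{|k\cdot\omega|}\le\frac{2e^q}K\qquad(0<\max|k_j|\le K_0).$$
For large $K$, the integral $\int_0^1\phi(t\omega)\psi(t)\,dt$ is therefore within $\eta^q$ of the average of $\phi$. We conclude using $|x^{1/q}-y^{1/q}|\le|x-y|^{1/q}$. ∎

*Proof of Lemma 5.3.* Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k=\lceil\log_2(1/\varepsilon)\rceil\ge2$. Cauchy's estimates give $|F-P|\le2^{-k}\le\varepsilon$ on $[-\frac12,\frac12]$. So the trigonometric polynomial $P(\frac12\sin\vartheta)$, of degree at most $k$, is bounded by $2\varepsilon$. Bernstein's inequality for its second derivative at $0$ gives $\frac14|F''(0)|\le2k^2\varepsilon$. ∎
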